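# Monotone complexity exceeds a priori complexity by at most O(√(log n · log log n))

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every binary string $x$ of length $n$ we prove
$$Km(x)\le KM(x)+O\big(\sqrt{\log KM(x)\cdot\log\log n}\,\big),$$
where $Km$ is monotone complexity and $KM$ is a priori complexity. The difference is therefore $O(\sqrt{\log n\log\log n})$. The published upper bounds are logarithmic, and the published lower bound, due to Gács and Day, has order $\log\log n$. We do not prove a matching lower bound. As an application we bound the future loss of prediction by the shortest program, for every computable measure.

## 1. Introduction

Denote by $M$ the a priori enumerable semimeasure on $\{0,1\}^*$, and put $KM=-\log M$. We write $Km$ for monotone complexity, $KP$ for prefix complexity, and $x\sqsubseteq y$ if $y$ is a prolongation of $x$ (equality allowed). Logarithms are binary. For a computable measure $\mu$ and $x\sqsubseteq y$, put $\mu(y|x)=\mu(y)/\mu(x)$ and $d_\mu(x)=\log(M(x)/\mu(x))$.

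The note [1] (see also [2]) bounds the future loss of $M$ by a new conditional complexity $KPM$:
$$\log\frac{\mu(y|x)}{M(y|x)}\le KPM(\mu|x)+KP(KPM(\mu|x))+KP(\lceil d_\mu(x)\rceil)+O(1).\tag{1}$$
The point of (1) is the absence of the term $KP(\ell(x))$, which the straightforward argument produces.

Prediction by the shortest program uses $2^{-Km}$ in place of $M$ [7]. Here the method of [1] does not remove that term. The method builds semimeasures, and the known ways to turn a semimeasure into monotone descriptions cost a logarithm. We lower this cost.

**Theorem 1.** *There is a constant $C$ such that for every $x\in\{0,1\}^*$*
$$Km(x)\le KM(x)+C\sqrt{\log(KM(x)+2)\cdot\log\log(\ell(x)+4)}\,.$$

Put $\gamma(n)=\sqrt{\log(n+2)\log\log(n+4)}$. Since $KM(x)\le\ell(x)+O(1)$, Theorem 1 gives $Km(x)-KM(x)=O(\gamma(\ell(x)))$.

**Theorem 2.** *There is a constant $C$ such that for every computable measure $\mu$ on binary sequences and all $x\sqsubseteq y$ with $\mu(y)>0$*
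$$Km(y)-Km(x)+\log\mu(y|x)\le KPM(\mu|x)+KP(KPM(\mu|x))+KP(\lceil d_\mu(x)\rceil)+C\gamma(\ell(x)).$$

Levin [3] introduced $Km$ and conjectured that $Km=KM+O(1)$. Gács [4] refuted this. Day [5] showed that for every $c<1$ the difference exceeds $c\log\log\ell(x)$ for infinitely many binary strings. The classical upper bounds have order $\log\ell(x)$ and $\log KM(x)$, and Gács's result for an infinite alphabet shows that a logarithm of the length is needed there. Theorem 1 shows that binary strings behave differently.

We use three standard facts (see [6, Chapter 5] and [7, Theorem 6]):

- $KM(x)\le Km(x)+O(1)$;
- $Km(x)\le KM(x)+O(\log(KM(x)+2))$;
- $Km(y)\le KP(\mu)-\log\mu(y)+O(1)$ for computable measures $\mu$.

The game of Section 2 is a form of Gács's allocation game [4, 6]. Our strategy borrows dyadic batching from Bentley and Saxe [8] and a stopping argument in the style of John and Nirenberg [9]. A trade-off of the same shape occurs in online sorting [10].

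## 2. The allocation game

Fix $n=2^k$. *Nodes* are the binary strings of length less than $n$, and $\Lambda$ is the root.

Alice has $N$ tokens. In one move she puts a new token on $\Lambda$, or moves a token from a node to a child. A token is *in* $v$ if it stands on a prolongation of $v$, and $N(v)$ is the current number of tokens in $v$.

Bob has an array of cells. After each move he may *grant* segments of the array to nodes. Grants are permanent, and segments granted to incomparable nodes must be disjoint.

Put
$$P=n^{10},\qquad p_s=P^{4s},\qquad m_s=P^3p_s=p_{s+1}/P.$$

**Lemma 1.** *There is a constant $c$ such that the following holds for all large $k$. Let $B\ge2$ and $1\le L\le\sqrt k$ be integers, let $S=B^L$ satisfy $4\le S\le n^2$, and let $m_{S-2}\le N<m_{S-1}$. Then Bob has a strategy, computable from these parameters, that uses at most $Bk^cN$ cells. Whenever $N(v)$ reaches $m_s$, the node $v$ has been granted a segment of at least $m_s/k^{cL}$ cells.*

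*Proof of Theorem 1.* Let $n=2^k$ be the least power of two exceeding $\ell(x)$. We may assume that $k$ is large. Put $\kappa=\lceil KM(x)\rceil+1$ and $r=\lceil\log\kappa\rceil+2$, so that $r\le k+3$. If $r\le\log k$, the classical bound $O(\log(KM(x)+2))$ suffices. Otherwise take
$$L=\lceil\sqrt{r/\log k}\,\rceil,\qquad B=2^{\lceil r/L\rceil},\qquad N=2^jm_{S-2},\quad\text{where } j=\kappa\bmod 4\log P.$$
Then $4\kappa\le S\le n^2$, Lemma 1 applies, and $N2^{-\kappa}=m_s$ for some $s\ge0$.

Approximate $M$ from below by a computable increasing sequence of rational semimeasures $M_i$. The numbers $\lfloor NM_i(v)\rfloor$ again satisfy the semimeasure inequality, so Alice can realize them as $N(v)$ by a computable sequence of moves. At some moment $N(x)$ reaches $m_s$.

Identify Bob's array with $[0,1]$. Each granted segment contains a dyadic interval at least a quarter as long. Declare the address of this interval, preceded by a self-delimiting code of $(k,r,j)$, to be a description of the node. Comparable descriptions describe comparable nodes, so this is a monotone description mode. Hence
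$$Km(x)\le\kappa+\log B+O(L\log k)=KM(x)+O(\sqrt{r\log k}).\qquad∎$$

The idea behind Lemma 1 is as follows. Giving each scale $s$ its own memory costs a factor $S$. To avoid this, the segments granted at one scale must be filled almost completely by the memory used at smaller scales.

A segment has to be reserved before Bob knows whether it will be filled. If the tokens of $v$ arrive quickly compared with those of an ancestor, that ancestor can soon recycle a failed reservation. If they arrive slowly, earlier tokens predict later ones, and many scales can share one reservation. We test this alternative at $L$ nested ranges of scales and lose a factor $k^{O(1)}$ at each. The slow case comes first.

## 3. Filling a predicted row

*Items* arrive one at a time, each labelled by a node. An item is *in* $v$ if its label prolongs $v$. Time is divided into at most $T=P^5$ *rounds*, and Bob is told when a round ends. Put $t=\log T$.

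Bob may open *rows* of empty slots and may *freeze* an empty slot, which then stays empty forever. Each arriving item is put into an empty unfrozen slot or set aside. A run of consecutive slots may be granted to $v$ only if each of them is frozen or holds an item in $v$.

**Lemma 2.** *There are $t$ algorithms and a number $H=k^{O(1)}$, $H\ge t$, with the following properties.*

*(a) In each algorithm, at every moment, the number of slots is at most the number of items so far. At most a fraction $1/P$ of the slots are frozen. Nodes that are granted the same slot are comparable, and each of them is a prefix of some label.*

*(b) Suppose that at some moment $R\ge H$ items in $v$ have arrived, and that no round, the current one included, contains more than $R/H$ of them. Then one of the algorithms has granted $v$ a run of at least $R/H$ slots.*

*Proof.* In outline, a row is a thinned copy of past items, and it is shared by a band of nodes. Later items fill it, and a wrong prediction is repaired by the nearest ancestor that still receives items. This works if the nodes of the band receive items at similar relative rates. An entropy bound shows that the rates change rarely, so Bob can afford new rows, for narrower bands, wherever they do.

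For the details, put $q=\log P$ and
$$Y=4t(k+1)(3q+7),\quad Z=4tY,\quad W=2Z(k+1)(400t+2),$$
$$K=12WZ,\quad h=KY,\quad H=4th=ZK.$$

**Names.** For $0\le j<t$, algorithm $j$ treats each dyadic interval $J$ of $2^{j+1}$ rounds separately. Let $J^-$ and $J^+$ be its halves. The items of $J^-$ are set aside. At the end of $J^-$, sort their labels lexicographically and keep every $h$-th. Call the kept labels *names*, counted with multiplicity.

Let $\sigma(v)$ be the number of names that prolong $v$. It differs by less than 1 from $1/h$ times the number of items of $J^-$ in $v$. For a set $A$ of nodes, $\sigma(A)$ is the number of names that prolong some member of $A$. Only nodes with $\sigma(v)>0$ take part in the algorithm.

For an interval $I$ of finished rounds of $J^+$, let $\rho_I(v)$ be the number of items of $I$ in $v$, and put $f_I(v)=\rho_I(v)/\sigma(v)$. We omit $I$ when it consists of all finished rounds of $J^+$.

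**Bands.** For $0\le e\le k$, the *$e$-top* of $v$ is the longest prefix of $v$ whose length is divisible by $2^{k-e}$. Nodes with the same $e$-top form an *$e$-band*. A node $v$ with $e$-top $u$ *deviates* in its $e$-band if, for some $I$,
$$f_I(u)\ge K\ \text{ and }\ f_I(v)<K/2,\qquad\text{or}\qquad f_I(u)<K\ \text{ and }\ f_I(v)\ge2K.$$
Let $A$ be the set of deviating prolongations of $v$ in its $e$-band. Call $v$ *$e$-bad* if $\sigma(A)>\sigma(v)/4$. Both properties are permanent once acquired. A deviating node is bad, and no node is $k$-bad.

**Rows.** For each node $u$, cut $J^+$ greedily into *stages of $u$*. A stage $I$ ends with the first round that makes $f_I(u)\ge K$.

For each $e$-band with top $u$, open a row at the start of each of the first $2Z$ stages of $u$. Its *members* are the nodes of the band that are $(e-1)$-bad at that moment. For $e=0$ all nodes of the band are members. The row has one slot for each name that prolongs a member, in lexicographic order. Thus each member $w$ has $\sigma(w)$ consecutive slots *under* it, those whose names prolong $w$.

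The row works for $q$ stages of $u$, numbered $0,\dots,q-1$, and is abandoned if $J$ ends earlier. A member $w$ is *eligible* in stage $i$ if at most $2^{-i}\sigma(w)$ slots under it are empty when the stage starts. During that stage, the *owner* of an empty slot is the longest eligible prefix of its name, if one exists.

An arriving item goes to an empty slot whose owner is a prefix of its label, with this owner as long as possible over all working rows. If there is no such slot, the item is set aside.

After the $q$ stages, consider each member $w$ such that at most $2^{-q}\sigma(w)$ slots under it are empty and all the others hold items in $w$. Freeze these empty slots, and grant $w$ all slots under it.

**Deviations are rare.** We claim that, for every $e$ and $w$,
$$\sum_\beta\sigma(\text{deviating nodes of }\beta)\le50t\,\big(\sigma(w)+\rho(w)/K\big),\tag{2}$$
where $\beta$ runs over the $e$-bands whose tops prolong $w$.

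Let $\pi(v)$ be the vector consisting of $K\sigma(v)$ and the numbers of items in $v$ in the finished rounds of $J^+$. Let $|\pi(v)|$ be the sum of its coordinates, and put
$$\Phi(v)=\sum_i\pi_i(v)\ln\frac{|\pi(v)|}{\pi_i(v)}.$$
Then $0\le\Phi(v)\le t|\pi(v)|$. If $A$ is a prefix-free set of prolongations of $u$, then $\pi(u)\ge\sum_{v\in A}\pi(v)$ coordinatewise. Therefore
$$\Phi(u)-\sum_{v\in A}\Phi(v)\ge\sum_{v\in A}D(v),\qquad D(v)=\sum_i\pi_i(v)\ln\frac{\pi_i(v)}{\lambda_v\pi_i(u)},\tag{3}$$
where $\lambda_v=|\pi(v)|/|\pi(u)|$. The inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives
$$D(v)\ge\sum_i\Big(\sqrt{\pi_i(v)}-\sqrt{\lambda_v\pi_i(u)}\Big)^2\ge0.$$

Suppose $v$ deviates from its top $u$ on $I$. Keep the first coordinate, merge the coordinates in $I$ by the triangle inequality, and drop the others. With $z=\sqrt{\lambda_v\sigma(u)/\sigma(v)}$ this gives
$$D(v)\ge K\sigma(v)\Big[(1-z)^2+\Big(\sqrt{f_I(v)/K}-z\sqrt{f_I(u)/K}\Big)^2\Big]\ge K\sigma(v)/50.$$
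For the last inequality, split at $z=0.85$ in the first kind of deviation and at $z=1.2$ in the second.

By (3), $\Delta(x)=\Phi(x)-\Phi(x0)-\Phi(x1)$ is nonnegative. Its sum over $x\sqsupseteq w$ is at most $\Phi(w)$. In a band with top $u$, sum $\Delta$ over the proper prefixes, lying in the band, of the minimal deviating nodes. This sum telescopes to the left side of (3) for a prefix-free set that contains those nodes. So it is at least $(K/50)\,\sigma(\text{deviating nodes})$. Different bands are disjoint, and (2) follows.

**There are few slots.** Let $Q(w)$ count the slots opened so far in $J$ whose name prolongs $w$ and whose band contains a prolongation of $w$. Every slot that ever had an owner prolonging $w$ is counted. We show that
$$Q(w)\le W\big(\sigma(w)+\rho(w)/K\big).\tag{4}$$

Fix $e\ge1$. A band opens at most $2Z$ rows, and the prefixes of a name meet at most two $e$-bands inside one $(e-1)$-band. So the $(e-1)$-band of $w$ contributes at most $4Z\sigma(w)$ slots.

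Any other relevant $(e-1)$-band $\beta$ has a top prolonging $w$. It contributes at most
$$4Z\,\sigma(\text{bad nodes of }\beta)\le16Z\,\sigma(\text{deviating nodes of }\beta),$$
as one sees from the minimal bad nodes. The case $e=0$ contributes at most $2Z\sigma(w)$. Applying (2) and summing over $e$ proves (4).

For $w=\Lambda$, the right side of (4) is at most $W/K<1$ times the number of items of $J$ so far. The frozen slots of a row lie under its minimal granted members, so they form a fraction at most $2^{-q}$ of the row. A slot is granted only to prefixes of its name. This proves (a).

**Choice of a row for $v$.** Assume the hypothesis of (b), and count only the items in $v$ of finished rounds. Descend from the interval of all $T$ rounds, always into the heavier half. The descent ends in a single round, so the discarded halves contain at least $R-2R/H\ge R/2$ items. Hence both halves of some dyadic interval $J$ contain at least $R/2t$ of them. For this $J$,
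$$R/H\le\sigma(v)\le2R/h,\qquad KY/4t\le f(v)\le H,$$
and each round adds at most 1 to $f(v)$.

Let $e$ be the least index for which $v$ is not $e$-bad. This index never decreases, so it changes in at most $k$ rounds. The other finished rounds of $J^+$ form at most $k+1$ intervals. By the choice of $Y$, one of them, $I$, has $f_I(v)\ge3K(q+2)$.

Fix the value that $e$ has during $I$, and let $u$ be the $e$-top of $v$. Up to the end of $I$, the node $v$ does not deviate in its $e$-band. So the part of a stage of $u$ inside $I$ adds less than $2K+1\le3K$ to $f(v)$. Hence $I$ contains $q$ consecutive whole stages.

Each whole stage up to the end of $I$ adds at least $K/2$ to $f(v)$, so there are at most $2H/K=2Z$ of them. Therefore a row is opened at the start of our $q$ stages, and $v$ is a member of it.

**This row serves $v$.** Call $w$ *overloaded* if $\rho(w)>4H\sigma(w)$. The overloaded prolongations of $v$ cover at most $\sigma(v)/4$ names, because $\rho(v)\le H\sigma(v)$. The same bound holds for the deviating prolongations of $v$ in the band, because $v$ is not $e$-bad.

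Let $w$ be an owner that is neither overloaded nor deviating at the end of a stage. During the stage at least $K\sigma(w)/2$ items arrive in $w$. If a slot owned by $w$ stayed empty, each of them would have filled a slot whose owner prolongs $w$. This is impossible, since (4) gives
$$Q(w)\le5WZ\sigma(w)<K\sigma(w)/2.$$

Suppose $v$ is eligible in stage $i$, as it is for $i=0$. All empty slots under $v$ then have owners prolonging $v$, so only items in $v$ fill them. Those that remain empty have overloaded or deviating owners. The minimal such owners $w$ satisfy $\sum\sigma(w)\le\sigma(v)/2$, and each has at most $2^{-i}\sigma(w)$ empty slots under it. So at most $2^{-i-1}\sigma(v)$ slots under $v$ remain empty.

By induction, $v$ is granted its $\sigma(v)\ge R/H$ slots after $q$ stages. ∎

## 4. Ports, bundles and rounds

We return to the game of Lemma 1. Put
$$G=32(k+1)H.$$
For large $k$ we have $G^{L+1}\le n$.

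**Ports.** For a *scale* $0\le s<S$, a node $v$ is *$s$-light* if $N(v)<Pp_s$, and *$s$-huge* if $N(v)\ge P^2p_s$. A token *passes* $s$ when it first enters a node $y$ that was $s$-light just before the move.

Among the prefixes of $y$ that were not $s$-huge at that time, choose the one whose length is divisible by the highest power of 2, counting length 0 as $2^k$. This prefix is the token's *$s$-port*. Tokens with the same $s$-port form an *$s$-community*.

We add a top scale $S$, which every token passes on entering $\Lambda$, with port $\Lambda$. A token passes scales in decreasing order. If one move passes several scales, we treat these as successive events.

The following facts hold.

- **(P1)** For $s<S$, an $s$-community has at most $P^2p_s$ tokens. Indeed, each token joins while the port is not huge and stays in the port.
- **(P2)** For $s<S$, at most $1+2nN(v)/(Pp_s)$ of the $s$-ports prolong $v$. Indeed, the parent of a port is not light.
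- **(P3)** For $a<b$, a token's $a$-port prolongs its $b$-port. Indeed, the proper prefixes of the $b$-port are not $b$-light, so they are $a$-huge.

**Bundles.** Fix a *type* $(a,c,b)$ with $a<c\le b\le S$. Tokens that have passed $a$ and have the same $a$-, $c$- and $b$-ports form a *class*. By (P3), an $a$-port has at most $n^2$ classes.

Each class is cut into *bundles* of $p_a$ tokens, in the order in which they pass $a$. A bundle is *completed* when its last token passes $a$. Its *label* is the $a$-port, and its *volume* is $p_a$. In any period of time, the number of tokens of a class that pass $a$ differs by less than $p_a$ from the volume of its bundles completed in that period.

**Rounds.** Each $b$-community with $b<S$ has its own *rounds*. A round ends whenever, for some type $(a,c,b)$, the total volume of the community's completed bundles reaches a multiple of $p_b/P^2$.

Thus one round completes volume at most $p_b/P^2$ of each type. By (P1) there are at most $1+S^2P^4\le T$ rounds. The $S$-community has a single round.

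**Exceptional tokens.** A token is *exceptional* if, for some $b<S$, it was among the first $Pp_b$ tokens to enter a node that is now $b$-huge. There are at most $nN/(P^2p_b)$ such nodes for each $b$. Hence at most $n^3N/P$ tokens are ever exceptional.

**Lemma 3.** *Suppose $N(v)=m_s$, and put $E=m_s/n$.*

*(i) For $a\le s$, at most $E$ tokens in $v$ have passed $a$ with an $a$-port that does not prolong $v$.*

*(ii) For $a\le s$, at most $E/p_a$ classes of a given type $(a,c,b)$ have an $a$-port prolonging $v$.*

*(iii) For $b>s$, all tokens in $v$ have passed $b$. The non-exceptional ones have at most $2(k+1)$ different $b$-ports.*

*Proof.* (i) At most $nPp_a$ tokens pass $a$ at prefixes of $v$. At most $P^2p_a$ pass it below $v$ before $v$ becomes $a$-huge. All others get ports prolonging $v$. The two numbers add up to at most $2m_s/P\le E$.

(ii) By (P2), the number of classes is at most $3n^3m_s/(Pp_a)\le E/p_a$.

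(iii) The case $b=S$ is trivial. Otherwise $v$ is $b$-light, so each token in $v$ passed $b$ at some $y\sqsubseteq v$. Let $d$ be the length of the shortest prefix of $v$ that is not $b$-huge now.

For a non-exceptional token, $y$ is not $b$-huge now. The interval of lengths from which its port was chosen therefore contains $d$. The chosen length is the only multiple of some $2^j$ in this interval, where $0\le j\le k$. So it equals $2^j\lfloor d/2^j\rfloor$ or $2^j\lceil d/2^j\rceil$. The port is a prefix of $v$, and its length determines it. ∎

## 5. Towers

Bob runs several *towers*, each with its own supply of fresh cells. A tower is a chain of scales from $0$ to $S$, with a *layer* $(a,b)$ for each two consecutive scales $a<b$. After each event the layers act from the top down.

A layer $(a,b)$ works separately in each $b$-community. It *requests* segments and divides them into *slots* of $p_a$ cells. To *assign* a slot to a bundle means to hand it, as a *page*, to the $a$-community whose port is the bundle's label.

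Requests are served from the pages that the $b$-community has received from the layer above, each page being used from left to right. If no page has enough room, fresh cells are used. For $b=S$ there are no pages.

There are four kinds of layers.

**Plain layer $(a,b)$.** When a bundle of type $(a,b,b)$ is completed, request one slot and assign it to the bundle.

**Filling layer $(a,b)$, with parameters $c$ and $j$.** In each round of the $b$-community, and for each $c$-port, run a new copy of algorithm $j$ of Lemma 2. Its items are the bundles of type $(a,c,b)$ with these two ports that are completed in this round. Its rounds are those of the $c$-community. Each row is one request, and putting an item into a slot means assigning the slot.

When the round of the $b$-community ends, the copies stop, and their empty unfrozen slots become *free*. An item that is set aside is assigned a free slot if there is one, and a newly requested slot otherwise.

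For $b<S$, the free slots always have total size at most $p_b/P^2$. To see this, suppose a round starts with $F$ free slots, has $I$ items, opens $I'\le I$ row slots and fills $X$ of them. It ends with at most
$$\max(F-(I-X),0)+I'-X\le\max(F,I')$$
free slots, and $I'p_a\le p_b/P^2$.

Every requested slot is assigned, frozen, free, or in a row of the current round. So if $z$ tokens of the community have passed $a$, its requests total at most $(1+1/P)z+2p_b/P^2$. For every $b$ they also total at most $2z$.

**Sorting layer $(a,b)$, with parameters $a'<a$ and $j<t$.** This layer is always placed directly above a plain layer $(a',a)$. The $i$-th bundle of a class of type $(a,b,b)$ becomes *due* when $ip_a$ tokens of the class have passed $a'$. A due bundle that has no slot is assigned a newly requested one.

At the end of each dyadic interval of $2^j$ rounds, take the bundles completed in this interval that still have no slot. Sort them by label and cut the list into groups of volume $p_b/P$, the last one possibly smaller. Request a segment for each group and assign its slots in order. In each group, grant every node $v$ the run of slots whose labels prolong $v$.

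**Holding layer $(s,s+1)$.** This layer serves nodes whose tokens do not move down. Put $g=\lfloor P^3/(16G^L)\rfloor$, so that $8g\ge P^2$.

The layer keeps segments of $2g$ slots, each attached to a node and used from left to right. A segment is *open* while it has an empty slot. When a bundle of type $(s,s+1,s+1)$ is completed, it is assigned a slot of the open segment attached to the shortest prefix of its label. If no prefix has an open segment, a slot is requested.

Suppose $v$ contains at least $8gp_s$ tokens of the community that have not passed $s$, and that no prolongation of $v$ has ever had a segment attached. Consider the lowest open segment attached to a prefix of $v$. If it exists and has at least $g$ empty slots, move it to $v$. Otherwise request a new segment and attach it to $v$. In either case grant the empty part to $v$ and to all its prefixes. After each move, repeat this while such a node exists.

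We check that the requests of this layer total at most the size of the community. No segment is ever attached above an existing one. So a partly used segment has no open segment above it. A new segment is requested only below a partly used one or below none. Hence each branch carries at most two open segments.

Take an open segment with no open segment below it, attached to $v$. When it was attached there, $v$ had $8gp_s$ tokens that had not passed $s$, and $v$ was $s$-huge. Each bundle completed since then that contains one of these tokens has a label prolonging $v$. It therefore took one of the at most $4g$ empty slots attached to prefixes of $v$. So at least $4gp_s$ of these tokens belong to no completed bundle.

These sets of tokens are disjoint for different lowest segments, and they account for all empty slots. The assigned slots are accounted for by the completed bundles.

**Lemma 4.** *A tower uses at most $5N$ fresh cells, and the segments it grants to incomparable nodes are disjoint.*

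*Proof.* The requests of any layer total at most $2N$. This covers the layers with $b\ge S-1$.

Let $b\le S-2$ and fix a $b$-community. Let $z$ be the current number of its tokens that have passed $a$, or the number of all its tokens if the layer is a holding layer. Each request has size at most $p_b/P$, and the requests total at most $(1+1/P)z+p_b$.

The community has received at least $z/p_b-n^2$ pages. Indeed, a sorting layer above has served all due bundles, and any other layer above has served all completed bundles.

At the last request served by fresh cells, every page had fewer than $p_b/P$ cells left. So the community uses at most
$$(1+1/P)z+p_b-(1-1/P)(z-n^2p_b)\le2z/P+(n^2+1)p_b$$
fresh cells. By (P2) there are at most $3nN/(Pp_b)$ communities. Summing over them and over at most $n^2$ layers gives at most $4n^5N/P\le N$.

For disjointness, observe that every layer has three properties:

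- Nodes granted the same slot are comparable.
- A slot granted to $u$ is handed only to a community whose port prolongs $u$.
- A node that receives a grant from a community is comparable with the port of that community.

Suppose a cell is granted to $u$ in one layer and to $v$ in a lower one. By (P3), the ports of the communities through which the cell descends prolong one another. So $v$ is comparable with a prolongation of $u$, and hence with $u$. ∎

## 6. Proof of Lemma 1

**The strategy.** Bob runs the following towers.

- One tower consists of the holding layers $(s,s+1)$ for all $s<S$.
- For each $i<L$, $0\le e<B$ and $j<t$ there is a filling tower. For every multiple $a'<S$ of $B^{i+1}$, put
$$a=a'+eB^i,\qquad c=a+B^i,\qquad b=a'+B^{i+1}.$$
The tower contains the plain layer $(a',a)$, if $e>0$, and the filling layer $(a,b)$ with parameters $c,j$.
- For each such $i,e,j$ with $e>0$ there is a sorting tower. It is built in the same way, with sorting layers $(a,b)$ with parameters $a',j$.

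In addition, if $N(v)$ reaches $m_s$ while at least $m_s/n$ tokens in $v$ are exceptional, Bob grants $v$ a segment of $m_s$ fresh cells. For a fixed $s$ and a fixed length of $v$, this costs at most $n$ cells per exceptional token. The total cost is at most $n^7N/P\le N$.

By Lemma 4 the strategy is legal and uses $O(LBtN)$ cells.

**Every node is served.** Consider the moment when $N(v)$ reaches $m=m_s$. Then $s\le S-2$. Put $E=m/n$. Suppose that $v$ has no segment of length $m/G^{L+1}$. In particular, fewer than $E$ of its tokens are exceptional. Put
$$a_i=B^i\lfloor s/B^i\rfloor,\qquad b_i=a_i+B^i.$$
We prove the following statement for $i=L,L-1,\dots,0$.

> $(A_i)$ There are a $b_i$-community, one of its rounds $\mathcal R$, and a set $X$ of at least $m/G^{L-i}$ of its tokens, all in $v$, such that no token of $X$ passed $a_i$ before $\mathcal R$. Moreover, either $\mathcal R$ is the current round, or all tokens of $X$ passed $a_i$ during $\mathcal R$.

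The statement $(A_L)$ holds because $b_L=S$ and the $S$-community has one round.

Assume $(A_{i+1})$, and write $a'=a_{i+1}$, $a=a_i$, $c=b_i$, $b=b_{i+1}$. Note that $|X|\ge m/G^{L-1}\ge G^2E$. Discard the exceptional tokens of $X$ and those described in Lemma 3(i) for the scale $a$. At least $3|X|/4$ tokens remain.

*Suppose that at least $|X|/4$ of them passed $a$ before $\mathcal R$.* They had not passed $a'$ when $\mathcal R$ started, so $a'<a$. By Lemma 3(ii), at that moment the completed bundles of type $(a,b,b)$ that were not due and had labels prolonging $v$ had volume at least $|X|/4-E\ge|X|/8$.

The rounds before $\mathcal R$ form at most $t$ dyadic intervals. One interval, of length $2^j$, completed at least a fraction $1/t$ of these bundles. The sorting layer with parameter $j$ sorted them at the end of that interval.

All bundles with labels prolonging $v$ are consecutive in the sorted list. Their volume is at most $m\le p_b/P$, so they meet at most two groups. Thus $v$ was granted at least $|X|/(16t)\ge m/G^{L+1}$ consecutive cells, a contradiction.

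*So at least $|X|/2$ of the remaining tokens did not pass $a$ before $\mathcal R$.* By Lemma 3(iii), at least $2y$ of them have the same $c$-port, where
$$y=\frac{|X|}{8(k+1)}.$$
Each of these tokens either passed $a$ during $\mathcal R$ or has not passed it yet. If at least $y$ have not passed it yet, then $(A_i)$ holds with the current round of their $c$-community.

Otherwise at least $y$ passed $a$ during $\mathcal R$, with $a$-ports prolonging $v$. Consider the copies of the algorithms of Lemma 2 that belong to $\mathcal R$ and this $c$-port. By Lemma 3(ii), they received $R$ items in $v$, where
$$Rp_a\ge y-E\ge y/2.$$
In particular $R\ge H$, because $m\ge P^3p_a$. A run of $R/H$ slots would contain at least $y/2H\ge m/G^{L+1}$ cells, so none was granted to $v$.

By Lemma 2(b), some round of the $c$-community contains more than $R/H$ of these items. By Lemma 3(ii) again, at least
$$\frac{y}{2H}-E\ge\frac{y}{4H}=\frac{|X|}{G}$$
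tokens of that community, all in $v$, passed $a$ during this round. This proves $(A_i)$.

Finally take $(A_0)$, where $a_0=s$, $b_0=s+1<S$ and $|X|\ge m/G^L\ge6E$. One round of an $(s+1)$-community completes bundles of type $(s,s+1,s+1)$ of volume at most $p_{s+1}/P^2=m/P\le E$. By Lemma 3(i) and (ii), at most $3E$ tokens of $X$ pass $s$ in one round.

Hence $\mathcal R$ is the current round, and at least $|X|/2\ge8gp_s$ tokens of $X$ have not passed $s$. The holding layer has then granted $v$ at least
$$gp_s\ge\frac{m}{32G^L}\ge\frac{m}{G^{L+1}}$$
consecutive cells. This contradicts our assumption. Since $G=k^{O(1)}$, Lemma 1 follows. ∎

## 7. Future loss of the shortest program

We recall what is needed from [1]. The quantity $KPM(\mu|x)$ is the least length of a string $p$ such that $U(p,x)$ is a program for $\mu$. Here $U$ is optimal among the partial computable functions whose value, once defined, is preserved when either argument is prolonged.

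The proof of (1), which is Lemma 2 of [1], constructs semimeasures $\nu_{dp}$, enumerable uniformly in $d$ and $p$, with the following property. If $U(p,x)$ is a program for $\mu$ and $d=\lceil d_\mu(x)\rceil-1$, then
$$\nu_{dp}(z)=2^d\mu(z)\qquad\text{for all } z\sqsupseteq x.$$

*Proof of Theorem 2.* Since $KM(x)\le Km(x)+O(1)$, it suffices to prove the bound with $KM(x)$ in place of $Km(x)$. Let $n$ be the least power of two exceeding $\ell(x)$. If $\ell(y)<n$, apply Theorem 1 to $y$ and then use (1).

Otherwise let $z$ be the prefix of $y$ of length $n$. Take a shortest $p$ and the number $d$ as above. For fixed $d,p,n$, the values of $\nu_{dp}$ on strings of length $n$ sum to at most 1. The coding theorem for $KP$ therefore gives
$$KP(z,p)\le KP(p)+KP(d)+KP(n)-d-\log\mu(z)+O(1).$$
From $z$ and $p$ one obtains a program for $\mu$, and hence for $\mu$ conditioned on $z$. So
$$Km(y)\le KP(z,p)-\log\mu(y|z)+O(1).$$
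Add the two inequalities and use
$$d\ge-KM(x)-\log\mu(x)-1,\qquad KP(p)\le\ell(p)+KP(\ell(p))+O(1).$$
Since $n$ is a power of two, $KP(n)=O(\log\log(n+4))=O(\gamma(\ell(x)))$. The required bound follows. ∎

We do not determine whether the term $\gamma(\ell(x))$ in Theorem 2 is necessary, or the exact order of the largest difference $Km(x)-KM(x)$ on strings of length $n$.
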